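# The Proximate Rank of a Random Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximate rank of a single-hidden-layer hyperbolic tangent network is the fewest hidden units to which it can be losslessly compressed after each weight is moved by at most $\varepsilon$. It is NP-hard to compute. We ask what value it typically takes. For $h$ hidden units with independent uniform weights, one input and one output, we find a sharp threshold at $h\varepsilon^2=\frac34\log_3h$. Below the threshold, merging nearby units is optimal up to a constant factor. Above it, almost all units can be made to cancel exactly, and the proximate rank is $h\exp(-\Theta((h\varepsilon^2)^{2/3}))$ until it reaches zero at $\varepsilon=\Theta(h^{-1/2}(\log h)^{3/4})$. We locate the threshold for every fixed number of inputs and outputs, and give a polynomial-time algorithm that finds the cancellations everywhere above it.

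## 1 Introduction

A network drawn at random is almost surely not losslessly compressible, but it may lie close to one that is. Farrugia-Roberts (2023a) introduced the *proximate rank* to measure this closeness, proved that bounding it is NP-complete, and proposed looking for low proximate rank in learned networks. Interpreting such a measurement requires a baseline: *what is the proximate rank of a network that has learned nothing?*

A small perturbation can give nearby units the same incoming weights, so that they merge. If their outgoing weights also sum to nearly zero, the merged unit can be removed. Any particular group is unlikely to cancel in this way, but there are exponentially many ways to choose the groups. We determine when this freedom suffices.

Consider $n$ inputs, $m$ outputs and $h\to\infty$ hidden units, with all weights and biases independent and uniform on $[-1,1]$. For a perturbation radius $\varepsilon$, define
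$$\lambda=2h\varepsilon^{n+1},\qquad \lambda_c=\frac{3m}{n+1}\log_3h .$$
The *occupancy* $\lambda$ is the expected number of units that can be merged at a given interior location. Our contributions are as follows.

1. In Section 4, we show that the proximate rank has order $h/\lambda$ when $1\ll\lambda\le(1-\delta)\lambda_c$.
2. In Section 5, we show that it is $o(h/\lambda)$ when $\lambda\ge(1+\delta)\lambda_c$, and give a polynomial-time algorithm for finding a nearby low-rank parameter. The existing greedy bound does not detect this transition.
3. In Section 6, we show that for one input our algorithm achieves the optimal rate of decay, up to the constant in the exponent. We deduce the order of the distance from a random network to the constant networks.

For one input, the following holds with high probability.

| Occupancy | Proximate rank |
|---|---|
| $1\ll\lambda\le0.52\,\lambda_c$ | $(1+o(1))\,h/\lambda$ |
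| $0.52\,\lambda_c\le\lambda\le(1-\delta)\lambda_c$ | $\Theta(h/\lambda)$ |
| $(1+\delta)\lambda_c\le\lambda\le c(\log h)^{3/2}$ | $h\exp(-\Theta(\lambda^{2/3}))$ |
| $\lambda\ge C(\log h)^{3/2}$ | $0$ |

## 2 Related work

We know of no earlier study of the proximate rank of random parameters.

**Lossless compression.** Sussmann (1992) characterised the compressible hyperbolic tangent networks; see Fukumizu (1996) and Farrugia-Roberts (2023b) for multiple outputs. Farrugia-Roberts (2023a) identified two sources of worst-case hardness for the proximate rank, geometric covering and subset sum. Our threshold comes from their interaction on random instances.

**Approximate compression.** Wang et al. (2026) approximate wide analytic networks by narrow ones, keeping a few units and recomputing their outgoing weights. This controls the change in the function. The proximate rank requires every weight to stay near its original value.

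**Random number partitioning.** Splitting random numbers into a fixed number of parts with equal sums exhibits a phase transition (Mertens, 1998; Borgs et al., 2001; Bauke et al., 2003; Pittel, 2022). We borrow the comparison between the number of partitions and the required precision. Here the number of parts is itself optimised, and each part must be geometrically small. Lemma 5.1 adapts the growth argument of Lueker (1998) for random subset sums. Becchetti et al. (2022) extended Lueker's theorem to vectors, and Pensia et al. (2020) applied it to pruning.

**Random matching.** Two samples of $h$ uniform points in a square can be matched with longest edge of order $h^{-1/2}(\log h)^{3/4}$, and no shorter (Shor, 1986; Leighton and Shor, 1989). In dimension $p\ge3$ the order is $(\log h/h)^{1/p}$ (Shor and Yukich, 1991). Ding and Wirth (2023) related the planar estimate to the correlation length of the random field Ising model. We use the planar results as inputs, and our exponents $3/4$ and $2/3$ are inherited from them. Matching alone does not solve our problem, because two nearby real weights rarely cancel to precision $\varepsilon$.

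## 3 Preliminaries

**Architecture.** Fix $n,m\ge1$ and put $p=n+1$. A parameter $w$ lists $a_i\in\mathbb R^m$, $b_i\in\mathbb R^n$ and $c_i\in\mathbb R$ for $i=1,\dots,h$, together with $d\in\mathbb R^m$. It implements
$$f_w(z)=d+\sum_{i=1}^h a_i\tanh(b_i\cdot z+c_i).$$
Unless stated otherwise, norms, balls and diameters are uniform ($L^\infty$).

**Rank and proximate rank.** The *rank* of $w$ is the least number of hidden units with which $f_w$ can be implemented. It is computed as follows (Farrugia-Roberts, 2023a, §4 and Appendix H). Discard the units with $b_i=0$, and divide the rest into classes on which $(b_i,c_i)$ is constant up to sign. The rank is the number of classes whose correspondingly signed outgoing weights have nonzero sum. The *proximate rank* is
$$\operatorname{prank}_\varepsilon(w)=\min\{\operatorname{rank}(u):\|u-w\|\le\varepsilon\}.$$

**Random parameters.** The entries of $w$ are independent and uniform on $[-1,1]$. Throughout, $h\to\infty$, $\varepsilon=\varepsilon(h)\to0$ and $\lambda=2h\varepsilon^p\to\infty$. An event holds *with high probability* (w.h.p.) if its probability tends to one. Constants may depend on $n$, $m$ and a fixed $\delta>0$.

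**Positions and charges.** Let $\sigma_i$ be the sign of $b_{i,1}$. Unit $i$ has *position* $x_i=\sigma_i(b_i,c_i)$ and *charge* $q_i=\sigma_ia_i$. Positions are uniform on $\mathcal X=[0,1]\times[-1,1]^n$, charges are uniform on $[-1,1]^m$, and all are independent. A cube of side $2\varepsilon$ inside $\mathcal X$ contains $\lambda$ units on average.

Write $q(S)=\sum_{i\in S}q_i$. A *cluster* is a nonempty set $S$ of units whose positions have diameter at most $2\varepsilon$. It is *neutral* if $\|q(S)\|\le\varepsilon|S|$, and *charged* otherwise. The next lemma adapts the NP certificate of Farrugia-Roberts (2023a).

**Lemma 3.1.**

*(i) If the units are partitioned into clusters, $r$ of them charged, then $\operatorname{prank}_\varepsilon(w)\le r$.*

*(ii) Some family of disjoint clusters, at most $\operatorname{prank}_\varepsilon(w)$ of them charged, contains every unit with $x_{i,1}>3\varepsilon$.*

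*Proof.* For (i), move the positions in each cluster to the centre of their bounding box. In each neutral cluster $S$, also subtract $q(S)/|S|$ from every charge. No weight moves by more than $\varepsilon$. Each charged cluster now acts as one unit, and each neutral cluster contributes zero.

For (ii), let $w^\star$ attain the proximate rank. Keep those of its classes that contain a unit with $x_{i,1}>3\varepsilon$. Every unit $j$ in such a class has $|b^\star_{j,1}|>2\varepsilon$, so $b^\star_{j,1}$ has sign $\sigma_j$. The points $\sigma_j(b_j^\star,c_j^\star)$ therefore coincide, and the class is a cluster. If it does not count towards the rank, then $\sum_j\sigma_ja_j^\star=0$, so it is neutral. ∎

## 4 Proximate rank below the threshold

For $0\le s\le1$, define
$$\varphi(s)=\min_{\kappa=1,2,\dots}\,(\kappa-3s\log_3\kappa)=\min\{1,\ 2-3s\log_32,\ 3-3s\}.$$
This function equals $1$ up to $s=1/(3\log_32)\approx0.528$ and is positive for all $s<1$.

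**Theorem 4.1.** *Suppose $\lambda/\lambda_c\to s\in[0,1)$. For every $\delta>0$, w.h.p.*
$$(\varphi(s)-\delta)\frac h\lambda\le\operatorname{prank}_\varepsilon(w)\le(1+\delta)\frac h\lambda .$$

*Proof sketch (full proof below).* Suppose the cubes containing the clusters cover $\mathcal X$ exactly $\kappa$ times. There are then $\kappa h/\lambda$ clusters and $\kappa^h$ assignments of units to them. Each cluster is neutral with probability about $\varepsilon^m$. Complete cancellation therefore needs $\lambda(\log\kappa)/\kappa\ge m\log(1/\varepsilon)$. The best integer is $\kappa=3$, which gives $\lambda_c$. ◊

*Proof.* For the upper bound, cover $\mathcal X$ by $(1+o(1))h/\lambda$ cubes of side $2\varepsilon$.

For the lower bound, assume $\delta<\varphi(s)$ and put $r=(\varphi(s)-\delta)h/\lambda$. Fix a small $\gamma>0$. Consider the cubes of side $(2+\gamma)\varepsilon$ that meet $\mathcal X$ and have lowest corner in $\gamma\varepsilon\mathbb Z^p$. There are $G=O_\gamma(h/\lambda)$ of them, and every cluster lies in one.

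Call a cube *light* if it contains at most $\Lambda=(1+\gamma)^p\lambda$ units. Let $X$ be the set of units that lie in a non-light cube or have $x_{i,1}\le3\varepsilon$. Each point lies in $O_\gamma(1)$ cubes, so Chernoff's bound gives $\mathbb E|X|=o(h)$. We may therefore condition on positions with $|X|=o(h)$.

Suppose $\operatorname{prank}_\varepsilon(w)\le r$. By Lemma 3.1(ii), for some $K\ge1$ there are $K$ disjoint clusters, each in a light cube, that cover all units outside $X$, with at most $r$ charged. We take a union bound over such families. There are at most $2^{G+K}$ choices for the sorted list of $K$ cubes, and at most $2^K$ choices for which clusters are charged.

Fix the list, and let $\kappa_i$ be the number of its entries containing $x_i$. Then $\sum_i\kappa_i\le K\Lambda$, and $\kappa_i\ge1$ for $i\notin X$. Units in $X$ may be left out, so the number of assignments is at most $2^{|X|}\prod_{\kappa_i\ge1}\kappa_i$.

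Put $t=(m/p)\log h=\lambda_c(\log3)/3$ and $s'=(1+\gamma)\Lambda/\lambda_c$. Take $\gamma$ small enough that $s'<1$ for large $h$. By the definition of $\varphi$, every integer $\kappa\ge1$ satisfies
$$\log\kappa\le\frac{t}{(1+\gamma)\Lambda}\,(\kappa-\varphi(s')).$$
Consequently,
$$\sum_{\kappa_i\ge1}\log\kappa_i\le\frac{Kt}{1+\gamma}-\frac{\varphi(s')(h-|X|)\,t}{(1+\gamma)\Lambda}.$$

The charge of a fixed cluster has density at most $2^{-m}$. A cluster in a light cube is thus neutral with probability at most $(\varepsilon\Lambda)^m=e^{-t'}$, where $t\ge t'=(1-o(1))t$. Disjoint clusters have independent charges. The conditional probability that $\operatorname{prank}_\varepsilon(w)\le r$ is therefore at most
$$2^{G+|X|}\exp\left(rt-\frac{\varphi(s')(h-|X|)\,t}{(1+\gamma)\Lambda}\right)\sum_{K\ge1}\left(4e^{t/(1+\gamma)-t'}\right)^K .$$
The sum is $o(1)$, and $G+|X|=o(ht/\lambda)$. For small $\gamma$, the argument of the exponential is at most $-\delta ht/(2\lambda)$. Hence the probability tends to zero. ∎

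## 5 Cancellation above the threshold

We now construct the cancellations that the preceding count permits. Put $\theta=2/3$ if $n=1$, and $\theta=1$ if $n\ge2$. We need two lemmas, both proved in Appendix A.

**Lemma 5.1 (Subset sums hit large sets).** *There is $\alpha=\alpha(m)>0$ such that the following holds for large $\nu$. Let $E\subseteq[-\alpha\nu,\alpha\nu]^m$ be measurable with volume at least $e^{-\alpha\nu}$. With probability at least $1-e^{-\alpha\nu}$, some subset of $\nu$ independent charges has its sum in $E$.*

Let $L\ge2$ be a power of two and let $\Gamma=\{1,\dots,L\}^p$. A *flow* $\xi$ moves an amount $\xi_{v,j}\in\mathbb R^m$ from $v$ to $v-e_j$, with $\xi_{v,j}=0$ unless both sites are in $\Gamma$. The net inflow at $v$ is $I_\xi(v)=\sum_j(\xi_{v+e_j,j}-\xi_{v,j})$.

**Lemma 5.2 (Small equalising flows).** *Let $(Q_v)_{v\in\Gamma}$ be independent, each a sum of at most $\lambda$ independent charges, and let $\bar Q$ be their average. With probability $1-O(1/L)$, some flow satisfies $Q_v+I_\xi(v)=\bar Q$ for all $v$ and*
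$$\|\xi\|\le C_1\sqrt\lambda\,(\log L)^{1/(2\theta)},$$
*where $C_1$ depends only on $n$ and $m$.*

Suppose $\lambda\ge(1+\delta)\lambda_c$ and $\lambda^\theta\le C_0\log h$. Appendix B fixes $C_0$ and handles larger $\lambda$ by a simpler variant. It also fixes small constants $\gamma,\beta>0$. Let $L$ be the largest power of two not exceeding $\exp(\beta\lambda^\theta)$, and set
$$k=\left\lceil\tfrac m3\log_3\tfrac1\varepsilon\right\rceil,\quad \nu=\lfloor\gamma^2\lambda\rfloor,\quad F=\frac{\alpha\nu}6,\quad \omega=L^{-(p+m+2)},\quad \eta=(27^{-k}\omega)^{1/m}.$$

Divide $\mathcal X$ into *cells* of length $2\varepsilon/3$ in direction $1$ and $2(1-\gamma)\varepsilon$ in every other direction. Group the cells into *blocks* indexed by $\Gamma$. A *row* is a line of cells of a block in direction $1$. Call a set $S$ of units *balanced* if $\|q(S)\|\le F$.

The subroutine $\mathrm{Search}(P,z,\tau)$ rounds the charges in $P$ to multiples of $\tau/h$. It then uses dynamic programming to look for a subset whose rounded sum is within $3\tau/2$ of $z$. Any subset it returns has charge within $2\tau$ of $z$. It succeeds whenever some subset has charge within $\tau$ of $z$.

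**Algorithm 5.1 (Cancellation).** Begin with one cluster per cell. Process each block contained in $\mathcal X$ as follows, undoing the block's moves if any stage fails.

- **Stage 0: Set units aside, using positions only.** Check that each cell has at most $\lambda$ units. In each cell $v$, choose disjoint sets $T_v$ of size $3k$ and $P_{v,1},\dots,P_{v,p}$ of size $\nu$. For $j\ge2$, choose $P_{v,j}$ within distance $2\gamma\varepsilon$ of the cell's lower face in direction $j$. These sets and the remainder of the cell are its *packets*.

- **Stage 1: Plan a flow.** Round the total charge of each packet to the nearest point of $L^{-1}\mathbb Z^m$, and call the resulting list the *summary*. Let $\tilde Q_v$ be the sum of the rounded totals in cell $v$. Using only the summary, find by linear programming a flow with $\|\xi\|\le F$ such that every $\tilde Q_v+I_\xi(v)$ is within $(p+2)/L$ of the average of the $\tilde Q_v$.

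- **Stage 2: Move charge between rows.** For each $j\ge2$ and each $v$ with $v-e_j\in\Gamma$, move the units $\mathrm{Search}(P_{v,j},\xi_{v,j},1/L)$ from cluster $v$ to cluster $v-e_j$.

- **Stage 3: Sweep each row.** Number the row's cells $1,\dots,L$, and write $T_i,P_i$ for the sets $T_v,P_{v,1}$ of cell $i$. Let $R_1$ be the first $2k$ units of $T_1$. For $i=1,\dots,L-1$:
  1. Let $z_i$ be the current charge of cluster $i$.
  2. List the pairs $(A,B)$ with $A\subseteq R_i$, $B\subseteq T_{i+1}$ and $|B|=k$. Call a pair *admissible* if $A$, $B$ and $T_{i+1}\setminus B$ are balanced.
  3. Take the first admissible pair for which $\mathrm{Search}(P_{i+1},\,q(A)-q(B)-z_i,\,\eta)$ returns a set $S$.
  4. Move $A$ to cluster $i+1$, move $B\cup S$ to cluster $i$, and put $R_{i+1}=T_{i+1}\setminus B$.

Return the parameter built from the final clusters in Lemma 3.1(i).

**Theorem 5.3 (Algorithm 5.1 correctness).** *For every $\delta>0$ there is $c>0$ such that the following holds when $\lambda\ge(1+\delta)\lambda_c$. Algorithm 5.1, with its variant for large $\lambda$, uses $h^{O(1)}$ arithmetic operations and w.h.p. returns a parameter $u$ with*
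$$\|u-w\|\le\varepsilon,\qquad\operatorname{rank}(u)\le h\exp(-c\lambda^\theta).$$

*Proof sketch (full proof in Appendix B).* Stages 1 and 2 prevent charge from accumulating along a row. In Stage 3, each cluster chooses among $2^{2k}\binom{3k}k\approx27^k$ pairs, which uses essentially all the freedom of a threefold cover.

The difficulty is that $R_i$ is left over from the previous choice, so its charges are not independent and uniform. However, $T_i$ has only $3^{3k}=27^k$ differences of subset sums. The distinct subset sums of $T_i$ are therefore more than $2\eta$ apart, and this holds for every possible $R_i$ at once. It follows that the balls of radius $\eta$ around the targets in step 3 are mostly disjoint. Their union is large enough for the few units of $P_{i+1}$ to hit it. Only the last cluster of each row can remain charged. ◊

The greedy algorithm $\mathrm{Bound}$ of Farrugia-Roberts (2023a, §5) partitions the units with $\|b_i\|>\varepsilon$ into clusters using positions alone, and counts the charged clusters. It misses the transition.

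**Proposition 5.4.** *If $\varepsilon\lambda\to0$, then w.h.p. $\mathrm{Bound}(\varepsilon,w)=\Omega(h/\lambda)$.*

*Proof.* Consider a grid of half-open cubes of side $2\varepsilon$ in the part of $\mathcal X$ with first coordinate at least $1/2$. W.h.p. at least half of them are occupied. A cluster meets at most $2^p$ cubes, so there are $\Omega(h/\lambda)$ clusters. Given the positions, a cluster $S$ is neutral with probability at most $\varepsilon|S|$. The expected number of neutral clusters is thus at most $\varepsilon h=o(h/\lambda)$. ∎

For example, take $n=1$ and $\lambda=C(\log h)^{3/2}$ with $C$ large. The greedy bound is $\Omega(h/(\log h)^{3/2})$, while the proximate rank is zero.

## 6 Proximity to constant networks

With one input, positions lie in the plane. Some regions then carry more charge than can cross their boundary, and each such region forces a charged cluster.

**Theorem 6.1.** *Let $n=1$. There is $C>0$ such that w.h.p.*
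$$\operatorname{prank}_\varepsilon(w)\ge\lfloor h\exp(-C\lambda^{2/3})\rfloor.$$

We use the following theorem of Shor (1986); see also Rhee and Talagrand (1988). Place $M$ independent uniform points in a square and give them independent fair signs. Match as many negative points as possible to distinct positive points above and to their right. The expected number of unmatched points is $\Omega(\sqrt M(\log M)^{3/4})$.

*Proof.* We use only the first coordinate of the charges, still written $q$. An *up-set* is a subset of a square that is closed under moving up or right within the square.

*(Large imbalances.)* By the deficiency form of Hall's theorem, the number of unmatched negative points is the largest excess of negative over positive points in an up-set. Its expectation is half that of the total number of unmatched points.

Now take $M$ independent units with uniform positions in a square, and let $Z$ be the largest charge of an up-set. The magnitudes of the charges have mean $1/2$ and are independent of their signs. Symmetry, Jensen's inequality and Shor's theorem give $\mathbb EZ=\Omega(\sqrt M(\log M)^{3/4})$. Resampling one unit changes $Z$ by at most $2$, so $\operatorname{Var}Z\le2M$ by the Efron–Stein inequality. Hence, for an absolute constant $c>0$,
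$$Z\ge c\sqrt M(\log M)^{3/4}\quad\text{with probability tending to one as }M\to\infty.\tag{1}$$

*(Many obstructed squares.)* Let $L=\lceil\exp(C_2\lambda^{2/3})\rceil$ for a large constant $C_2$, and put $C=3C_2$. If $\varepsilon L>1/100$, then $h<5000\lambda L^2<\exp(C\lambda^{2/3})$ and there is nothing to prove.

Otherwise, place $\Omega((\varepsilon L)^{-2})$ squares in $[1/2,1]\times[-1,1]$ at mutual distance greater than $2\varepsilon$. Each consists of $L\times L$ cells of side $2\varepsilon$. Call a square *obstructed* if each of its cells holds between $\lambda/2$ and $2\lambda$ units, and its units satisfy the inequality in (1). The first condition fails with probability at most $L^2e^{-\Omega(\lambda)}=o(1)$. Each square is therefore obstructed with probability $1-o(1)$. By Markov's inequality, w.h.p. at least half are obstructed.

*(Each forces a charged cluster.)* An obstructed square has $\lambda L^2/2\le M\le2\lambda L^2$ units, so it contains an up-set $U$ with
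$$q(U)\ge\frac{c}{\sqrt2}\,C_2^{3/4}\lambda L .$$
Take the clusters of Lemma 3.1(ii). If a unit in $U$ belongs to a cluster that leaves $U$, then the $3\times3$ array around its cell is not contained in $U$. At most $8L$ cells meeting $U$ have this property: at most $4L$ on the rim of the square, and at most two others on each diagonal in direction $(1,1)$. These cells hold at most $16\lambda L$ units.

If every cluster contained in $U$ were neutral, we would have
$$q(U)\le\varepsilon M+16\lambda L\le17\lambda L.$$
This is false for large $C_2$, so every obstructed square contains a charged cluster. Therefore $\operatorname{prank}_\varepsilon(w)=\Omega(h/(\lambda L^2))$, which exceeds $h\exp(-C\lambda^{2/3})$ for large $h$. ∎

Let $\rho_r(w)$ be the distance from $w$ to the parameters of rank at most $r$. In particular, $\rho_0(w)$ is the distance to the parameters implementing constant functions.

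**Corollary 6.2.**

*(i) For $r=\lfloor h/(\log h)^2\rfloor$, we have $\rho_r(w)\big/(\lambda_c/2h)^{1/p}\to1$ in probability.*

*(ii) For $0\le r\le h^{1-\delta}$, w.h.p. $\rho_r(w)=\Theta(h^{-1/2}(\log h)^{3/4})$ if $n=1$, and $\rho_r(w)=\Theta((\log h/h)^{1/p})$ if $n\ge2$.*

*Proof.* For (i), apply Theorems 4.1 and 5.3 at $\lambda=(1\mp\delta)\lambda_c$, with $\delta$ arbitrarily small. The upper bounds in (ii) follow from Theorem 5.3 with $\lambda^\theta$ a large multiple of $\log h$. For the lower bounds, use Theorem 6.1 with $\lambda^{2/3}$ a small multiple of $\log h$ when $n=1$, and Theorem 4.1 with $\lambda=\lambda_c/2$ when $n\ge2$. ∎

## 7 Discussion

Two obstacles keep a random network away from low rank. There must be enough ways to group the units to cancel their weights precisely, which happens at $\lambda_c$. The charge must also be spread evenly enough to cancel locally. With one input, the second obstacle outlasts the first and produces the stretched-exponential regime.

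**What does this imply for measurements on learned networks?** Low proximate rank is not by itself evidence of learned structure. A wide random network has proximate rank zero at a radius tending to zero, so measurements should be compared with a random baseline at the same radius. Proposition 5.4 also shows that a large greedy bound is weak evidence of a large proximate rank.

**What remains undetermined?** We have not determined the limit of $(\lambda/h)\operatorname{prank}_\varepsilon(w)$ when $\lambda/\lambda_c\to s$ with $1/(3\log_32)<s\le1$, and we do not claim that $\varphi(s)$ is attained there. The constants in the exponents of Theorems 5.3 and 6.1 are not shown to match. For $n\ge2$, we give no matching lower bound above the threshold.

**Which assumptions matter?** The nonlinearity enters only through the description of the rank in Section 3. The proofs do use fixed input and output dimensions and uniformly distributed weights. With Gaussian incoming weights the occupancy varies with position, and with growing input dimension few units are close enough to merge. Both cases need a separate analysis.

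# Appendices

Appendix A proves the two lemmas of Section 5. Appendix B proves Theorem 5.3.

## A Subset sums and flows

*Proof of Lemma 5.1.* Tile $\mathbb R^m$ by cubes of side $1/2$. Only polynomially many in $\nu$ meet $E$, so $E$ fills a fraction $y_0\ge e^{-2\alpha\nu}$ of some cube $J$.

*(Reaching $J$.)* Choose cubes $J_0,J_1,\dots,J_\ell=J$ with $0\in J_0$ and $1\le\ell\le2\alpha\nu+2$, such that consecutive cubes touch or coincide. Scan the first $\lfloor\nu/2\rfloor$ charges, adding one to a running sum exactly when this moves the sum into the next cube. Points of consecutive cubes differ by a vector in $[-1,1]^m$. Each trial therefore succeeds with conditional probability $4^{-m}$, and a success leaves the sum uniform in the new cube.

If $\alpha\le4^{-m}/8$, Chernoff's bound shows that we reach $J$ except with probability $e^{-c\nu}$, where $c$ depends only on $m$. Given that we do, the sum $z$ is uniform on $J$.

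*(Filling $J$.)* Denote the remaining charges by $q'_1,q'_2,\dots$. Define
$$A_0=E\cap J,\qquad A_j=A_{j-1}\cup\big(J\cap(A_{j-1}-q'_j)\big).$$
Adding a suitable subset of $q'_1,\dots,q'_j$ carries any given point of $A_j$ into $E$.

Let $y_j$ be the fraction of $J$ filled by $A_j$. Given the past, with $y_{j-1}=y$, the increment $\Delta=y_j-y$ satisfies $0\le\Delta\le y$ and $\mathbb E\Delta=4^{-m}y(1-y)$. For $\psi(y)=(1-y)/y$,
$$\psi(y)-\psi(y+\Delta)=\frac{\Delta}{y(y+\Delta)}\ge\frac\Delta{2y^2}.$$
Hence $\mathbb E\psi(y_j)\le(1-4^{-m}/2)\,\mathbb E\psi(y_{j-1})$.

Since $1-y\le\psi(y)$, the independent point $z$ misses the final set $A_j$ with probability at most $e^{2\alpha\nu}(1-4^{-m}/2)^{\nu/2}$. For small $\alpha$ and large $\nu$, the two failure probabilities total at most $e^{-\alpha\nu}$. ∎

*Proof of Lemma 5.2.* Treating coordinates separately, assume $m=1$.

*(The case $p=2$.)* For nonempty $A\subseteq\Gamma$, let $\partial A$ be its edge boundary in $\mathbb Z^2$, and let $\partial_\Gamma A$ consist of the boundary edges with both ends in $\Gamma$. Define the convex function
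$$\Phi(Q)=\max_{A}\frac{|\sum_{v\in A}Q_v|}{|\partial A|}.$$
The maximum is attained on a connected set, since sums and boundaries add over components. For independent standard Gaussians $g=(g_v)$, Ding and Wirth (2023, Proposition 2.2 and equation (11)) give the following form of the Leighton–Shor bound, whose proof they credit to Talagrand:
$$\Pr\big(\Phi(g)>C(\log L)^{3/4}+u\big)\le2e^{-u^2/2}\qquad(u>0).$$
Thus $\mathbb E(\Phi(g)-x)_+=O(1/L)$ for $x=C(\log L)^{3/4}+\sqrt{2\log L}$.

By Jensen's inequality, the expectation of a convex function does not decrease when a uniform variable on $[-1,1]$ is replaced by a fair sign. The same is true when a fair sign is replaced by $\sqrt{\pi/2}$ times a standard Gaussian, and when independent centred noise is added. With $\sigma=\sqrt{\pi\lambda/2}$, these replacements give
$$\mathbb E(\Phi(Q)/\sigma-x)_+\le\mathbb E(\Phi(g)-x)_+=O(1/L).$$
So $\Phi(Q)\le\sigma(x+1)$ with probability $1-O(1/L)$.

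By the max-flow min-cut theorem, it now suffices to show that every $A$ satisfies
$$\Big|\sum_{v\in A}(Q_v-\bar Q)\Big|\le18\,\Phi(Q)\,|\partial_\Gamma A|.$$
Taking complements, assume $|A|\le L^2/2$. Each row or column meeting $A$ contributes at least two edges to $\partial A$, so $|\partial A|\ge4|A|/L$. Also $|\bar Q|\le4\Phi(Q)/L$. The left side is therefore at most $2\Phi(Q)|\partial A|$.

It remains to check that $|\partial A|\le9|\partial_\Gamma A|$. If $A$ contains a full row, then at least $L/2$ columns contain an edge of $\partial_\Gamma A$, while only $4L$ edges leave $\Gamma$. The same argument applies if $A$ contains a full column. Otherwise, each row or column meeting $A$ contains an edge of $\partial_\Gamma A$ and accounts for at most two edges leaving $\Gamma$.

*(The case $p\ge3$.)* We use dyadic averaging in the manner of Ajtai et al. (1984). For $j=1,\dots,\log_2L$, work within each dyadic cube of side $2^j$. For each axis in turn, replace the values on every line parallel to that axis by their average. At the end, all values equal $\bar Q$.

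Every value arising at level $j$ is an average of at least $2^{(j-1)p}$ of the $Q_v$. As a linear form in the underlying charges, it has Euclidean norm at most $\sqrt\lambda\,2^{-(j-1)p/2}$. The flow across an edge at level $j$ is a sum of at most $2^j$ differences of such values. The total flow across the edge is thus a linear form of Euclidean norm
$$O\Big(\sqrt\lambda\sum_j2^{j(1-p/2)}\Big)=O(\sqrt\lambda).$$
Hoeffding's inequality and a union bound over the edges give $\|\xi\|=O(\sqrt{\lambda\log L})$ with probability $1-O(1/L)$. ∎

## B Proof of the algorithm correctness theorem

We first treat $\lambda^\theta\le C_0\log h$. The constant $C_0$ depends only on $n$ and $m$, and is fixed at the end of the proof.

**Choice of constants.** A cell has expected population $(1-\gamma)^n\lambda/3$. Since $\varepsilon^{-p}\le h$,
$$3k\le\frac{\lambda_c}3+3\le\frac\lambda{3(1+\delta)}+3 .$$
Choose $\gamma$ small enough that this expected population exceeds $3k+p\nu$ by $\Omega(\lambda)$. For small $\gamma$, each slab of width $2\gamma\varepsilon$ used in Stage 0 has expected population at least $\gamma\lambda/4\ge2p\nu$. By Chernoff's bound, Stage 0 fails in a given cell with probability $e^{-\Omega(\lambda)}$.

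When Stage 0 succeeds, the rounded total of a packet has at most $D=(2\lambda L+3)^m$ possible values. None of the exponents written $\Omega(\lambda)$ in this proof depends on $\beta$. Since $\log L\le\beta\lambda^\theta$ and $\log(1/\varepsilon)\sim(\log h)/p$, we can choose $\beta$ small enough that, for large $h$,
$$L\le\varepsilon^{-1/2},\qquad C_1\sqrt\lambda(\log L)^{1/(2\theta)}\le F,\qquad\frac\omega{6k+2}\ge e^{-\alpha\nu},\tag{2}$$
and every term $e^{-\Omega(\lambda)}$ is at most $\omega$. We also have $L^pD\omega=O(\lambda^m/L^2)=O(1/L)$. Thus we may exclude $O(L^p)$ events of probability $O(D\omega)$ each, at a total cost of $O(1/L)$.

**Validity and running time.** The units of cluster $v$ span at most three cells in direction $1$, and at most one cell and one slab in every other direction. Both lengths equal $2\varepsilon$, so the output is within $\varepsilon$ of $w$.

There are $h^{O(1)}$ cells and at most $27^k=O(\varepsilon^{-m})$ pairs per step. All tolerances are at least $h^{-O(1)}$, so the running time is polynomial. Finally, $\eta\le\varepsilon/L$. A successful step $i$ leaves cluster $i$ with charge of norm at most $2\eta\le\varepsilon$, so it is neutral or empty. Later steps do not change it.

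**Dependence on the summary.** Fix a block and condition on positions for which Stage 0 succeeds. We use the following observation repeatedly.

> $(\ast)$ Let $P$ be a packet, and let $Y$ be determined by the summary and the charges outside $P$. Suppose that for each fixed $y$, an event $\mathcal B_y$ concerning the charges of $P$ has probability at most $\zeta$. Then $\Pr(\mathcal B_Y)\le D\zeta$.

Indeed, once the charges outside $P$ are fixed, $Y$ has at most $D$ possible values, and a union bound applies. If an earlier failure leaves $Y$ undefined, we take $\mathcal B_Y$ to be empty.

**Stages 1 and 2.** Let $Q_v$ be the true charge of cell $v$, so that $\|Q_v-\tilde Q_v\|\le(p+2)/(2L)$. By (2), the flow of Lemma 5.2 is feasible for Stage 1 with probability $1-O(1/L)$. Any feasible flow satisfies $Q_v+I_\xi(v)=\bar Q+O(1/L)$.

In Stage 2, the ball of radius $1/L$ about $\xi_{v,j}$ is determined by the summary. It lies in $[-\alpha\nu,\alpha\nu]^m$ and has volume at least $\omega\ge e^{-\alpha\nu}$. By Lemma 5.1 and $(\ast)$, each search fails with probability at most $D\omega$. If all searches succeed, cluster $v$ has charge
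$$\bar Q+\xi_{v,1}-\xi_{v+e_1,1}+O(1/L).\tag{3}$$

**Three regularity conditions.** With probability $1-O(1/L)$, the following hold throughout the block.

(a) Every $T_v$ and every initial set $R_1$ is balanced.

(b) $L\|\bar Q\|\le F$.

(c) Distinct subsets of any one $T_v$ have charges more than $2\eta$ apart.

For (a) and (b), each coordinate of the relevant quantity is a linear form in the charges with squared Euclidean norm at most $\lambda$. Hoeffding's inequality bounds each failure probability by $e^{-\Omega(\lambda)}$.

For (c), there are fewer than $27^k$ nonzero combinations of the charges of $T_v$ with coefficients in $\{-1,0,1\}$. Each has norm at most $2\eta$ with probability at most $(2\eta)^m$. So (c) fails in a given cell with probability at most $2^m\omega$.

**Stage 3.** Each row can be analysed separately, because its sweep reads no direction-1 packet or set $T_v$ of another row. Suppose steps $1,\dots,i-1$ of a row have succeeded. They preserve the total charge of its first $i$ clusters. By (3), this total has norm at most $L\|\bar Q\|+F+O(1)$. The first $i-1$ clusters together have charge of norm at most $2\eta L\le1$. Hence (b) gives $\|z_i\|\le3F$.

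The number of pairs $(A,B)$ is $N=2^{2k}\binom{3k}k$. This is the largest term in the expansion of $(1+2)^{3k}$, so
$$27^k/(3k+1)\le N\le27^k.$$

*Most pairs are admissible.* The set $T_{i+1}$ is balanced by (a). So is $R_i$, by (a) or by admissibility at the previous step. For a uniformly chosen pair, $q(A)$ and $q(B)$ have means $q(R_i)/2$ and $q(T_{i+1})/3$, and each coordinate has variance at most $k$. By Chebyshev's inequality, both lie within $F/3$ of their means with probability $1-O(k/F^2)=1-o(1)$. Every such pair is admissible.

*Many pairs have separated targets.* Call $(A,B)$ *crowded* if $q(A)-q(B)$ is within $2\eta$ of $q(A')-q(B')$ for some pair with $B'\ne B$. Fix any values for the charges of $R_i$. Over the charges of $T_{i+1}$, a given pair is crowded with probability at most $N(2\eta)^m\le2^m\omega$. By Markov's inequality, more than half the pairs are crowded with probability at most $2^{m+1}\omega$.

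Before step $i$, the algorithm has used the charges of $T_{i+1}$ only through the summary. So $(\ast)$ applies with $Y$ the list of charges of $R_i$. Except with probability $O(D\omega)$, at least $N/4$ pairs are therefore both admissible and uncrowded.

*Some search succeeds.* Let $E_i$ be the union, over admissible pairs, of the balls of radius $\eta$ about $q(A)-q(B)-z_i$. Every point of $E_i$ has norm at most $5F+\eta\le\alpha\nu$. The balls of distinct uncrowded pairs are disjoint: by definition when their sets $B$ differ, and by (c) when their sets $B$ agree. Using (2),
$$\operatorname{vol}(E_i)\ge\frac N4(2\eta)^m\ge\frac\omega{6k+2}\ge e^{-\alpha\nu}.$$

The set $E_i$ is determined by the summary and the charges outside $P_{i+1}$. By Lemma 5.1 and $(\ast)$, the probability that $E_i$ satisfies these norm and volume bounds but contains no subset sum of $P_{i+1}$ is at most $D\omega$. If it contains one, step $i$ succeeds.

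**Counting charged clusters.** Summing over all steps and rows, a block fails with probability $O(1/L)$. In a successful block, at most a fraction $1/L$ of the cells have charged clusters. The cells outside complete blocks form a fraction $O(L\varepsilon)=O(1/L)$ of all cells.

There are $O(h/\lambda)$ cells, so the expected number of charged clusters is $O(h/(\lambda L))$. Since $\lambda\to\infty$ and $2L\ge\exp(\beta\lambda^\theta)$, Markov's inequality gives $\operatorname{rank}(u)\le h\exp(-\beta\lambda^\theta)$ w.h.p.

**The variant for large occupancy.** Suppose $\lambda^\theta\ge C_0\log h$. We find a parameter of rank zero. Decreasing $\varepsilon$ if necessary, assume $\lambda^\theta=C_0\log h$.

Let $L$ be the power of two in $[2/\varepsilon,4/\varepsilon)$, and divide $\mathcal X$ into a single block of $L^p$ congruent cells. Each cell has sides at most $\varepsilon$ and expected population $\mu=h/L^p$, where $\mu=\Theta(\lambda)$ and $\mu\le\lambda/8$. Put $\nu=\lfloor\mu/(4p)\rfloor$ and $F=\alpha\nu/6$.

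Omit the sets $T_v$, and choose the $P_{v,j}$ anywhere in their cells, again using positions only. Run Stage 1, then run Stage 2 in all $p$ directions, and omit Stage 3. Each cluster spans at most two cells in each direction, so its diameter is at most $2\varepsilon$.

Here $L^pD=h^{O(1)}$ and $\lambda\ge C_0\log h$. Moreover,
$$C_1\sqrt\lambda(\log L)^{1/(2\theta)}\le C_1C_0^{-1/(2\theta)}\lambda.$$
For a sufficiently large $C_0$, this is at most $F$, and we also have $(2/L)^m\ge e^{-\alpha\nu}$ and $L^pDe^{-\Omega(\lambda)}=o(1)$. The analysis of Stages 0–2 then shows that w.h.p. every cell has between $\mu/2$ and $\lambda$ units, the flow exists, and every search succeeds.

Each cluster thus keeps at least $\mu/4$ of its original units and ends with charge $\bar Q+O(1/L)$. Since $\varepsilon\sqrt h\to\infty$, Chebyshev's inequality gives $\|\sum_iq_i\|=o(\varepsilon h)$ w.h.p. Hence $\|\bar Q\|=o(\varepsilon\mu)$. Also $1/L\le\varepsilon=o(\varepsilon\mu)$. Every cluster is therefore neutral, and Lemma 3.1(i) yields a parameter of rank zero. ∎
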